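# Learning Every Identifiable Cause in a Causal Process Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when process independence statements imply that one observed process is a cause of another, allowing feedback and any number of latent processes. This replaces the sufficient condition of Meek (2014) by a necessary and sufficient one. Given the greatest graph compatible with the statements, the criterion can be evaluated in time exponential only in the amount of confounded feedback. The general problem is $\Pi_2^p$-complete.

## 1 Introduction

The history of one process can help to predict another without influencing it, because a latent process may drive both. Granger causality (Granger 1969) therefore does not establish causation. Meek (2014) asked what can be established from an oracle for process independence. His Sufficient Cause theorem (his Theorem 3) states that a one-way edge $a\to b$ found by his Causal Analysis (CA) algorithm is causal if no "potential indirect inducing path" accompanies it. He left a complete method as a goal.

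The strongest subsequent results concern edges. Mogensen, Malinsky and Hansen (2018) and Mogensen and Hansen (2020) show that the mixed graphs compatible with the oracle have a greatest element, and they determine which edges occur in all of them. This does not settle which causal relationships hold in all of them. Every compatible graph can contain a directed path from $a$ to $b$ although no directed edge is common to all these graphs.

In this paper we characterize these *definite causes*, with no restriction on cycles, latent processes or conditioning sets. Theorem 1 gives the criterion. Theorem 2 turns it into a fixed-parameter algorithm. When the true system has no feedback among observed processes, it shows that Meek's side condition can be dropped, and that paths of one-way edges give all definite causes. Theorem 3 shows that the general problem is $\Pi_2^p$-complete. Hence, unless the polynomial hierarchy collapses, no polynomial-time procedure can derive the definite causes from the known classification of edges.

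Section 2 develops the graphical tools, and Section 3 contains the results. Section 4 describes the statistical settings they cover. Section 5 discusses earlier work and open questions.

## 2 Graphical Separation

Let $\mathcal G=\langle\mathcal L,\mathcal E\rangle$ be a finite directed graph, possibly with cycles and self-edges, and let $\mathcal O\subseteq\mathcal L$ be its observed vertices. A *walk* is a sequence of consecutive edges and may repeat vertices and edges. An interior occurrence of a vertex is a *collider* if both of its edges have heads there, and a *non-collider* otherwise. The set $An(C)$ of ancestors of $C$ includes $C$.

For $A\cap C=\emptyset$, Meek's δ\*separation statement $\delta(A,C,B)$ is evaluated after deleting the edges out of $B$ other than self-edges. It holds if no nontrivial walk from $A$ to $B$ has all its colliders in $An(C)$ and all its non-colliders outside $C$.

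We represent latent vertices by *mixed graphs*. These have directed edges $x\to y$ and bidirected edges $x\leftrightarrow y$ between distinct vertices, and a pair may carry all three possible edges. Unlike Meek, we do not use $\leftrightarrow$ for a two-cycle. We use the following terms.

- The ends of a bidirected edge are *siblings*.
- A *district* is a connected component of the bidirected edges.
- A *component* is a strongly connected component of the directed edges.
- A set $A$ is *ancestral* if $An(A)=A$.

We write $M[U]$ for the subgraph of $M$ induced on $U$. The *projection* $M|U$ has an edge between distinct vertices of $U$ whenever $M$ has a collider-free walk between them with the same end marks and with interior outside $U$. If $U$ is ancestral, then $M|U=M[U]$.

Let $x,y\in U$ be distinct and put $C=U\setminus\{x\}$. A *witness* for $(x,y,U)$ is a walk from $x$ that ends with a head at $y$, has all its colliders in $C$, and has all its non-colliders outside $C$. The *blanket* $Bl^M_U(y)$ consists of $y$ and all $x\in U\setminus\{y\}$ that have such a witness. Two mixed graphs are *equivalent* if all their blankets agree. Adding edges can only enlarge blankets.

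**Lemma 1.** *Let $x,y,U,C$ be as above.*

*(a) Deleting from a witness a closed subwalk that has a head at one of its ends leaves a witness.*

*(b) Suppose a walk from $x$ ends with a head at $y$, has its colliders in $An(U)$, and has no non-collider in $C$. Then $x\in Bl^M_U(y)$.*

*(c) If $U\subseteq A$, then $Bl^M_U=Bl_U^{M|A}$. If $D$ is the district of $y$ in $M|U$, then*
$$Bl^M_U(y)=D\cup pa_{M|U}(D).\tag{1}$$

*Proof.* (a) Let the subwalk begin and end at $w$. If $w\in C$, the adjacent outer edges have heads at $w$, so $w$ remains a collider or becomes the end of the walk. If $w\notin C$, either the walk starts there or one of the outer edges has a tail at $w$.

(b) If some collider is outside $An(C)$, take the last one. It has a directed path to $x$ that avoids $C$. Replace the part of the walk before it by the reverse of this path. Then, at each remaining collider outside $C$, insert a shortest directed path to $C$ followed by its reverse.

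(c) The vertices of a witness outside $A$ are non-colliders. Consider the stretches between consecutive visits to $A$. Delete the closed ones using (a), and contract the others to edges. This gives a witness in $M|A$, and expanding edges gives the converse. In $M|U$, a witness started at its last visit to $x$ has only colliders in its interior. Such a walk exists exactly when $x\in D\cup pa(D)$. ∎

Parts (a) and (b) also hold in the presence of self-edges, and (a) shows that self-edges do not affect blankets.

**Lemma 2.** *Let $H\subseteq M$ be mixed graphs on the same vertices. They are equivalent if, for every set $A$ ancestral in $H$,*

*(α) $p\to v$ in $M|A$ implies $p\in Bl^H_A(v)$, and*

*(β) $s\leftrightarrow v$ in $M|A$ implies $Bl^H_A(s)=Bl^H_A(v)$.*

*Proof.* By (1), the hypotheses give $Bl^M_A(z)\subseteq Bl^H_A(z)$ for all such $A$ and all $z\in A$. Let $x\in Bl_U^M(y)\setminus\{y\}$ and $A=An_H(U)$. Take a witness in $M|A$ and cut it at its non-colliders.

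The two ends of each piece lie in a common blanket $Bl^M_A(z)$, and for the last piece we can take $z=y$. They therefore lie in $Bl^H_A(z)$. By (1), they are joined in $H[A]$ by a possibly trivial walk with only colliders in its interior. For the last piece, this walk can be chosen to end with a head at $y$. Concatenating and applying Lemma 1(b) gives $x\in Bl^H_U(y)$. ∎

Let $R(\mathcal G)$ be the set of observed vertices with neither a self-edge nor a latent parent. These vertices have no siblings in $\mathcal G|\mathcal O$.

**Lemma 3.** *Two directed graphs have the same δ\*separation statements over $\mathcal O$ if and only if they have the same set $R$ and equivalent projections on $\mathcal O$.*

*Proof.* The statement $\delta(A,C,B)$ is the conjunction of $\delta(a,C,B)$ over $a\in A$.

If $a\notin B$, then $\delta(a,C,B)$ fails exactly when $a\in Bl_{\{a\}\cup B\cup C}(b)$ for some $b\in B$. In either direction, stop the walk at its first visit to $B$, where it arrives with a head. In the forward direction, then apply Lemma 1(b).

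If $a\in B$, a connecting walk starts with a self-edge or with $a\leftarrow p$ for some $p\notin B\cup C$. Conversely, a self-edge connects, and so does $a\leftarrow p\to a$ for such a $p$. Thus $\delta(a,C,B)$ holds exactly when $a\in R$ and $Bl_{\mathcal O}(a)\subseteq B\cup C$.

So $R$ and the blankets determine the statements. They are recovered from the statements $\delta(y,\mathcal O\setminus\{y\},y)$ and $\delta(x,U\setminus\{x,y\},y)$. ∎

## 3 Learning the Causes of a Process

We adopt Meek's causal factorization and causal dependence assumptions. Thus the oracle reports the process independence statement $PI(A,C,B)$ over $\mathcal O$ exactly when $\delta(A,C,B)$ holds in the true graph. Any finite directed graph containing $\mathcal O$ with this property is called *compatible*. For distinct $a,b\in\mathcal O$, we call $a$ a *definite cause* of $b$ if every compatible graph has a directed path from $a$ to $b$.

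The oracle determines $R$ and the blankets, which we now write without a superscript. Let $\mathcal M$ be the set of mixed graphs on $\mathcal O$ that have these blankets and no bidirected edge at a vertex of $R$. By Lemma 3, these are exactly the projections of compatible graphs. Indeed, to realize a member of $\mathcal M$, replace each bidirected edge by a new latent common parent and put self-edges on $\mathcal O\setminus R$. Projection preserves ancestry, so we may work in $\mathcal M$.

For $x\ne y$, write $x\rightsquigarrow y$ if $x\in Bl_U(y)$ for every $U$ containing both. In Meek's terms, $x$ is $y$-unblockable. We take the CA algorithm to try every conditioning set, so that these are its output edges between distinct vertices. Such an edge is *one-way* if $y\not\rightsquigarrow x$.

### 3.1 The greatest compatible graph

The following construction is that of Mogensen and Hansen (2020), restated with blankets and adapted to δ\*separation. Define a mixed graph $N$ on $\mathcal O$ by two rules.

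- Include $x\leftrightarrow y$ if $x,y\notin R$ and $Bl_U(x)=Bl_U(y)$ whenever $x,y\in U$.
- Include $x\to y$ if $x\rightsquigarrow y$ and, whenever $p,y\in U$ and $x\notin U$,
$$p\in Bl_{U\cup\{x\}}(x)\ \Rightarrow\ p\in Bl_U(y),\qquad x\in Bl_{U\cup\{x\}}(p)\ \Rightarrow\ Bl_U(p)=Bl_U(y).\tag{2}$$

**Lemma 4.** *The graph $N$ belongs to $\mathcal M$ and contains every member of $\mathcal M$.*

*Proof.* Let $M\in\mathcal M$. Its bidirected edges are in $N$ by (1). Suppose $x\to y$ is in $M$, so that $x\rightsquigarrow y$. For the first implication in (2), we may assume $p\ne y$. Stop the witness at its first visit to $x$ and append $x\to y$. For the second, prefix the witness by $y\leftarrow x$. The resulting walk puts $p$ and $y$ in one district of $M|U$. Hence $M\subseteq N$.

It remains to show that adding one edge of $N$ to any $M\in\mathcal M$ gives an equivalent graph $M'$. We apply Lemma 2. Let $A$ be ancestral in $M$. The edges of $M'[A]$ satisfy (α) and (β) by (1) and the definition of $N$.

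Any other edge of $M'|A$ comes from a collider-free walk with nonempty interior outside $A$. At one end, this walk enters $A$ along a directed edge. That edge must be the added one, say $x\to y$, with $x\notin A$. Let $p\neq y$ be the other end. The part from $p$ to the first visit to $x$ lies in $M$, and it has a head at $x$ because $x\notin An_M(p)$. Thus $p\in Bl_{A\cup\{x\}}(x)$. If it also has a head at $p$, then $x\in Bl_{A\cup\{x\}}(p)$. Now (2) gives (α) or (β), as required. ∎

Consequently, every graph between a member of $\mathcal M$ and $N$ belongs to $\mathcal M$.

For $S\subseteq\mathcal O$, let $N_S$ be $N$ without the directed edges from $\mathcal O\setminus S$ to $S$. A *detour* from $x$ to $y\ne x$ is a walk $x\to c\leftrightarrow y$ with $c$ in the component of $x$. We say that $x$ is *linked* to $y$ in a graph if that graph contains $x\to y$, $x\leftrightarrow y$, or a detour from $x$ to $y$.

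**Lemma 5.** *Let $x\neq y$.*

*(a) For any $M\in\mathcal M$, we have $x\rightsquigarrow y$ if and only if $x\in Bl_{An_M(\{x,y\})}(y)$.*

*(b) If a bidirected path within $An_N(\{x,y\})$ joins $x$ and $y$, then $x\leftrightarrow y$ is in $N$.*

*(c) If $x\rightsquigarrow y$ and $x\in An_N(y)$, then $x\to y$ is in $N$.*

*(d) For any $S$, put $H=N_S$ and $A=An_H(\{x,y\})$. Then $x\in Bl^H_A(y)$ if and only if $x$ is linked to $y$ in $H$.*

*Proof.* Part (a) follows from (1) and Lemma 1(b). In (b) and (c), adding the edge to $N$ changes neither the ancestral sets nor the blankets on them. In (b) we also have $x,y\notin R$. Lemmas 2 and 4 show that the edge is already present.

In (d), a link gives membership by (1). Conversely, let $D$ be the district of $y$ in $H[A]$. If $x\in D$, use (b). Otherwise $H$ contains $x\to c$ for some $c\in D$. If $c\in An_H(y)$, then $x\to y$ is in $N$ by (a) and (c). It is also in $H$, since $y\in S$ would force its $H$-ancestor $x$ into $S$. If $c\notin An_H(y)$, then $c$ is in the $H$-component of $x$, and (b) gives $c\leftrightarrow y$. ∎

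Taking $S=\mathcal O$ shows that $x\rightsquigarrow y$ exactly when $x$ is linked to $y$ in $N$.

### 3.2 A necessary and sufficient condition

Call $S$ *admissible* if it is ancestral in some member of $\mathcal M$. Put $H=N_S$. A component $Q$ of $H$ outside $S$ *feeds* a vertex $v\in S$ if $v$ has an $N$-parent in $Q$. Consider three conditions, all of which depend only on $N$ and $S$.

- **(C1)** If $x$ is linked to $y$ in $N$, then $x$ is linked to $y$ in $H$.
- **(C2)** If $Q$ feeds $v$, then every $N$-parent of $Q$ outside $Q\cup\{v\}$ is an $N$-parent of $v$.
- **(C3)** If $Q$ feeds $v$ and $s$ has a sibling in $Q$, then $Bl^H_A(s)=Bl^H_A(v)$ for every $H$-ancestral set $A$ that contains $s,v$ and is disjoint from $Q$.

By (1), the two sets compared in (C3) are simply districts of $H[A]$ together with their parents.

**Theorem 1 (Definite Cause).** *A set is admissible if and only if it satisfies (C1)–(C3). A vertex $a$ is a definite cause of $b$ if and only if every set that contains $b$ and satisfies (C1)–(C3) also contains $a$. If such a set $S$ omits $a$, then $N_S$ is the projection of a compatible graph in which $a$ does not cause $b$.*

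**Lemma 6.** *If $S$ is admissible, then $N_S\in\mathcal M$ and (C1)–(C3) hold.*

*Proof.* If $S$ is ancestral in $M\in\mathcal M$, then $M\subseteq H\subseteq N$, so $H\in\mathcal M$. Condition (C1) follows from Lemma 5(a,d).

For (C2), let $p\notin Q\cup\{v\}$ be a parent of $Q$. Its edge into $Q$ is in $H$, so no vertex of $Q$ is an $H$-ancestor of $p$. Since $v\in S$, the set $A=An_H(\{p,v\})$ is disjoint from $Q$. The graph $N$ has a directed path from $p$ through $Q$ to $v$, so $p\in Bl_A(v)$. Lemma 5(a), applied to $H$, gives $p\rightsquigarrow v$. Lemma 5(c) then gives $p\to v$.

For (C3), we may assume $s\ne v$. The graph $N$ has a walk $s\leftrightarrow q\to\cdots\to v$ with interior in $Q$. Hence $s\leftrightarrow v$ is in $N|A$, and the blankets agree by (1). ∎

**Lemma 7.** *If $S$ satisfies (C1)–(C3), then $N_S\in\mathcal M$.*

*Proof.* We apply Lemma 2 to $H\subseteq N$. Fix an $H$-ancestral set $A$. Every component of $H$ lies inside $A$ or is disjoint from it.

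*Claim.* Let $w\to\cdots\to v$ be a nontrivial directed walk in $N$, with $v\in A$ and interior outside $A$. If $w\notin A$, then the $H$-component of $w$ feeds $v$. If $w\in A$, then $w=v$ or $w\to v$ is in $N$.

We use induction on the length. For a single edge, only the case $w\notin A$ needs proof. The edge is then absent from $H$, so $w\notin S$ and $v\in S$, as required. For a longer walk, the second vertex lies by induction in a component $Q$ that feeds $v$ and is disjoint from $A$. If $w\in Q$, we are done. Otherwise (C2) gives $w=v$ or $w\to v$, and the single-edge case applies. This proves the claim.

For (α), let $p\to v$ be in $N|A$. By the claim it is in $N$. By (C1), $p$ is linked to $v$ in $H$. The link lies in $A$, so $p\in Bl^H_A(v)$.

For (β), let $s\leftrightarrow v$ be in $N|A$. The underlying walk consists of a directed walk from some $w'$ to $s$ and a directed walk from some $w$ to $v$. Either $w'\leftrightarrow w$, or $w'=w\notin A$. If both directed walks are trivial, then $s\leftrightarrow v$ is in $H[A]$ and we are done. If exactly one is trivial, the claim and (C3) give (β).

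Otherwise $w$ lies in a component $Q$ that feeds $v$, and $w'$ lies in a component $Q'$ that feeds $s$. Both components are disjoint from $A$. There are two cases.

*Case $Q=Q'$.* Some $u\in Q$ has an edge $u\to s$ in $N$, and this edge is absent from $H$. By (C1), $s$ has a sibling in $Q$. Now (C3) gives (β).

*Case $Q\ne Q'$.* Here $w'\leftrightarrow w$. Distinct components cannot be ancestors of each other, so by symmetry we may assume that $Q$ contains no $H$-ancestor of $w'$. Then $A'=An_H(\{w',v\})$ is disjoint from $Q$, and (C3) gives $w'\in Bl^H_{A'}(v)$. By Lemma 5(d), $w'$ is linked to $v$ in $H$. The link is not a directed edge, because $w'\notin S$ and $v\in S$. Thus $v$ has a sibling in $Q'$. Since $Q'$ feeds $s$, applying (C3) to $Q'$ and $A$ gives (β). ∎

**Proof of Theorem 1:** The set $S$ is ancestral in $N_S$, so Lemmas 6 and 7 give the first assertion. If $a\notin An_M(b)$ for some $M\in\mathcal M$, then $An_M(b)$ is admissible, contains $b$ and omits $a$. Conversely, for any admissible $S$ that contains $b$ and omits $a$, the graph $N_S\in\mathcal M$ has no directed path from $a$ to $b$. ∎

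The Sufficient Cause theorem follows from (C1) alone. Its hypotheses say that $a\rightsquigarrow b$ is one-way, and they exclude any $c$ with $a\rightsquigarrow c$, $c\rightsquigarrow b$ and $b\rightsquigarrow c$. So $N$ has neither $a\leftrightarrow b$ nor a detour from $a$ to $b$, and (C1) forbids deleting $a\to b$.

**Example 1.** In the graph with edges $u\to c$, $c\to u$ and $c\leftrightarrow v$, the edge $u\rightsquigarrow v$ is one-way although $u$ does not cause $v$.

Now add $u\to v$ and a new vertex $p$ with $p\to u$. Then $p$ has no parent in $N$, and $p\not\rightsquigarrow v$. Every set that contains $v$ and omits $u$ violates (C2), so $u$ is a definite cause of $v$. The vertex $c$ prevents the use of Meek's theorem. Moreover, replacing $u\to v$ by $c\to v$ gives an equivalent graph, as Lemma 2 shows by comparing each graph with their union. Thus no directed edge into $v$ is common to all members of $\mathcal M$.

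### 3.3 Limited feedback

A directed edge of $N$ is *pure* if its ends are not siblings in $N$. A component of $N$ is *tangled* if it contains the start of a detour whose two ends are not siblings. Let $F$ be the union of the tangled components, and put $k=|F|$ and $n=|\mathcal O|$. A component contributes to $k$ only if it has both feedback and a bidirected edge at one of its vertices.

```
Input: The graph N and a vertex b
Output: The definite causes of b
K = O;
foreach T ⊆ F do
    S = T ∪ {b};
    while some u ∉ S ∪ F has a pure edge into S do add u to S;
    H = N_S;
    if (C1) and (C2) hold, and (C3) holds for those A of the form
       An_H({s,v,z} ∪ T') with z ∈ O and T' ⊆ F then
        K = K ∩ S;
end
Return K \ {b};
```

Algorithm 1: The Definite Cause Algorithm

**Theorem 2 (Limited Feedback).** *Algorithm 1 returns exactly the definite causes of $b$, in time $4^k n^{O(1)}$. If $k=0$, then $a$ is a definite cause of $b$ if and only if a directed path of pure edges leads from $a$ to $b$.*

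**Lemma 8.** *If $S$ is admissible, then deleting all impure directed edges from $N_S$ leaves a member of $\mathcal M$.*

*Proof.* For a given triple, choose a shortest witness in $H=N_S$, and among these one with the fewest directed edges. Suppose it uses an impure edge $u\to v$. This occurrence of $u$ is not the final vertex. If it is the initial vertex, or if its other edge has a tail at $u$, we can use $u\leftrightarrow v$ instead.

Otherwise its other edge is $p\to u$ or $p\leftrightarrow u$. If $p=v$, Lemma 1(a) shortens the witness. If $p\ne v$, then $u\leftrightarrow v$ and Lemma 5(a–c) give $p\to v$ or $p\leftrightarrow v$, respectively, in $N$. This edge is in $H$, since in the directed case $p\in An_H(v)$. It too shortens the witness. Each case contradicts our choice, so the witness survives the deletion. ∎

**Lemma 9.** *If (C3) fails for $Q,v,s$, then it fails for a set $A=An_H(\{s,v,z\}\cup T')$ with $z\in\mathcal O$ and $T'\subseteq F$.*

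*Proof.* Choose a failing set $A$ that is minimal under inclusion. The districts $D_s$ and $D_v$ of $s$ and $v$ in $H[A]$ are distinct. Call a component of $H[A]$ *loose* if it has no child in the rest of $A$ and is disjoint from $F\cup\{s,v\}$. Deleting a loose component leaves an ancestral set.

If no loose component meets $D_s\cup D_v$, then deleting one changes neither blanket. By minimality there is none, and we put $z=s$.

Otherwise take a shortest bidirected path in $A$ from $\{s,v\}$ to a loose component. Say that it starts at $s$ and ends with $y\leftrightarrow z$, where $z$ lies in the loose component $Z$ and $y\notin Z$. The case where it starts at $v$ is symmetric. If $x\to c$ lies in $Z$ and $c\leftrightarrow y$, then $x\leftrightarrow y$, because $x\notin F$. Strong connectivity now gives $Z\subseteq D_s$. All children of $z$ in $H[A]$ lie in $Z$, so $z\in Bl^H_A(s)\setminus Bl^H_A(v)$. This remains true after deleting any other loose component. Hence $Z$ is the only one.

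Every vertex of $A$ is an ancestor of a component with no child in the rest of $A$. Therefore $A=An_H(\{s,v,z\}\cup(A\cap F))$. ∎

**Proof of Theorem 2:** By Theorem 1 and Lemma 9, the test accepts a set exactly when it is admissible. It suffices to show that every admissible $S'$ containing $b$ contains an accepted set.

Let $M\in\mathcal M$ be obtained from $N_{S'}$ by Lemma 8, and let $S$ be the set built from $T=S'\cap F$. Consider a pure edge $u\to v$ with $u\notin F$ and $v\in S'$. There is no detour from $u$ to $v$, so (C1) forces $u\in S'$. Hence $S\subseteq S'$.

An $M$-parent of a vertex of $S$ lies in $S'$ and has a pure edge into $S$. It is therefore in $T$ or outside $F$, and in both cases it belongs to $S$. Thus $S$ is ancestral in $M$ and is accepted.

There are $2^k$ candidates, each tested in time $2^kn^{O(1)}$. If $k=0$, the only candidate consists of $b$ and the vertices with a pure path to $b$. Taking $S'=\mathcal O$ shows that it is accepted. ∎

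**Corollary 1 (No Feedback).** *Suppose no two distinct observed vertices cause each other in the true graph. Then $a$ is a definite cause of $b$ if and only if the CA output has a directed path of one-way edges from $a$ to $b$. The other compatible graphs are still allowed to have feedback.*

*Proof.* Let $M$ be the projection of the true graph, which is acyclic. Suppose $x\rightsquigarrow y$ and that $x,y$ are not siblings in $N$. By (1) and Lemma 5(b), $x$ has an $M$-child in $An_M(\{x,y\})$. By acyclicity, $x\in An_M(y)$. So $x\to y$ is pure by Lemma 5(c). Also $y\not\rightsquigarrow x$, since the same argument would give a cycle. Siblings satisfy $\rightsquigarrow$ in both directions. Hence the pure edges are exactly the one-way edges, and they form no cycle.

Let $X$ be a component of $N$. If $N[X]$ had several districts, each district $D$ would have a parent $p\in X\setminus D$. By Lemma 5(a,c), $p$ would have a pure edge to every vertex of $D$. Every vertex of $X$ would then have a pure parent in $X$, giving a cycle. So $N[X]$ has one district, and Lemma 5(b) makes the ends of every detour siblings. Thus $k=0$. ∎

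**Example 2.** For the graph with edges $a\to b$, $a\to c$ and $b\leftrightarrow c$, Corollary 1 identifies $a$ as a cause of both $b$ and $c$. Meek's theorem identifies neither relationship. Replacing the directed edges by $a\to b\to c$, or by $a\to c\to b$, gives an equivalent graph. So no directed edge is common to all members of $\mathcal M$.

### 3.4 Unrestricted feedback

Theorem 1 has two alternating quantifiers, one over $S$ and one over $A$. We now show that this alternation is inherent in the problem.

**Theorem 3 (Unrestricted Feedback).** *Given $\mathcal G$, $\mathcal O$, $a$ and $b$, deciding whether $a$ is a definite cause of $b$ is $\Pi_2^p$-complete. It remains $\Pi_2^p$-hard when $\mathcal G|\mathcal O=N$. Under the exponential time hypothesis, it cannot be decided from $N$ in time $2^{o(k)}n^{O(1)}$.*

We reduce from the problem of deciding $\forall\xi_1\ldots\xi_m\,\exists\eta\ \varphi(\xi,\eta)$, where $\varphi$ is a conjunction of nonempty clauses $K_1,\ldots,K_t$. This problem is $\Pi_2^p$-complete (Stockmeyer 1976; Wrathall 1976). By adding unused variables, we may assume that $m\ge2$ and that $\xi_1$ does not occur in $\varphi$.

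We construct a mixed graph $J$ from *blocks* whose vertices have colors in $\{1,\ldots,m\}$.

- The block $Z$ contains the literals $\xi_i$ and $\bar\xi_i$, both of color $i$, for every $i$.
- A block $h$, and a block $g$ for each occurrence of a literal in a clause, each contain one vertex of every color. We write $h^i$ for the vertex of color $i$ in $h$.
- There are singleton blocks $\{r\}$, of color 1, and $\{z^i\}$, of color $i$, for every $i$.

Each block $X$ also has its own *source* $e_X$, which belongs to no block. The directed edges are as follows.

- Each block is a complete directed graph, and its source points to all its vertices.
- Each literal in $Z$ points to all vertices in the blocks of its occurrences.
- Each vertex of $Z\cup\{e_Z\}$ points to every $z^i$.

To *join* two blocks is to make their vertices of equal color siblings. The bidirected edges are as follows.

- Put $\xi_i\leftrightarrow\bar\xi_i$ for every $i$.
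- Join $Z$ to $h$, and $h$ to every occurrence in $K_1$. Join every occurrence in $K_j$ to every occurrence in $K_{j+1}$. Join every occurrence in $K_t$ to $\{r\}$.
- Join each $\{z^i\}$ to every other block.
- Two occurrences of complementary $\eta$-literals *clash*. Make every vertex of one a sibling of every vertex of the other.

Only clashes connect different colors by bidirected edges. Realize $J$ as a directed graph with $R=\emptyset$, and set $a=\bar\xi_1$ and $b=\xi_1$.

**Lemma 10.** *The greatest compatible graph $N$ equals $J$.*

*Proof.* The blanket of a source contains only that source, so no edge of $N$ has a head at a source.

Let $x\to y$ be in $N$. Let $e=x$ if $x$ is a source, and otherwise let $e$ be the source of the block of $x$. Then $e\in Bl_{\{e,y\}}(y)$, which forces $e\in An_J(y)$ and hence $x\in An_J(y)$. Also $x\in Bl_{An_J(y)}(y)$. If $y\in Z$ or $y=z^i$, all other ancestors of $y$ in $J$ are its parents. Otherwise $y$ has no $J$-sibling in $An_J(y)$, and (1) applies. In both cases $x\to y$ is in $J$.

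Suppose $x\leftrightarrow y$ is in $N$ but not in $J$. The blocks $X\ni x$ and $Y\ni y$ do not clash. Let $i$ be the color of $x$.

If $y$ has another color, take $A=An_J(\{x,y,z^i\})$. This set contains no clash, and $z^i$ has no children. So $z^i\in Bl_A(x)\setminus Bl_A(y)$.

If $y$ has color $i$, then $X$ and $Y$ are distinct and not joined. Neither is $\{z^i\}$, and one of them, say $Y$, is neither $Z$ nor $h$. Take $A=An_J(\{x,y\})$. In $J[A]$, the vertices of $Y$ have no siblings and no children outside $Y$. So $y\notin Bl_A(x)$.

Both cases contradict the definition of $N$. ∎

**Lemma 11.** *Some admissible set contains $b$ and omits $a$ if and only if $\varphi(\sigma,\eta)$ is unsatisfiable for some assignment $\sigma$ to $\xi$.*

*Proof.* Let $S$ be such a set. Then $\sigma=Z\cap S$ and $Q=Z\setminus S$ are components of $H=N_S$. Every vertex of $Z$ is linked in $N$ to every $h^i$, but not by a directed edge. By (C1), both $\sigma$ and $Q$ contain every color. Thus $\sigma$ is the set of true literals of an assignment, and $Q$ feeds every vertex of $\sigma$.

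Suppose $\varphi(\sigma,\eta)$ has a satisfying assignment, and choose a true occurrence in each clause. Let $A$ consist of $\sigma$ and $e_Z$, together with $h$, $\{r\}$, the chosen blocks, and the sources of these blocks. It is ancestral in $H$, is disjoint from $Q$, and contains no clash. Let $s,v\in\sigma$ have colors 1 and 2. Then $r\in Bl^H_A(s)\setminus Bl^H_A(v)$, contrary to (C3).

Conversely, suppose $\varphi(\sigma,\eta)$ is unsatisfiable. We may assume $\xi_1\in\sigma$. Put $S=\sigma\cup\{e_Z\}$ and $Q=Z\setminus\sigma$. The only deleted edges go from $Q$ to $\sigma$.

*(C1).* Only links from vertices $u\in Z$ can be affected, and their directed edges out of $Z$ remain. Every other target of such a link lies in $Z$ or is a sibling of both literals of some color. The $H$-component of $u$ is complete and contains every color. The target therefore lies in this component or has a sibling in it, so $u$ remains linked to it.

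*(C2).* The parents of $Q$ outside $Q$ are the members of $S$. Each points to every other vertex of $\sigma$.

*(C3).* Let $A,s,v$ be as in (C3). Then $A$ contains $S$, no $z^i$, and no occurrence of a literal in $Q$. Each block other than $Z$ lies inside $A$ or is disjoint from it. Also $v\in\sigma$ and $s\in\sigma\cup h$.

Let $W$ be the union of $\sigma$ and the blocks reachable from it by joins within $A\setminus\{r\}$. Then $s,v\in W$, and each color class of $W$ is connected by bidirected edges. If a block of $W$ clashes with a block in $A$, then $W$ lies in one district and the two blankets agree.

Otherwise $W$ contains no occurrence in $K_t$. Indeed, a chain of joins from $h$ to such an occurrence would visit every clause. It would contain no clash and no literal false under $\sigma$, and so would give a satisfying assignment. Thus $r$ has no sibling in $W$, and the color classes of $W$ are districts of $H[A]$. They all have the same blanket, which consists of $W$, $e_Z$ and the sources of the other blocks in $W$.

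By Theorem 1, $S$ is admissible. ∎

**Proof of Theorem 3:** The vertex $a$ is not a definite cause of $b$ exactly when there is a mixed graph, with no bidirected edge at $R$ and no directed path from $a$ to $b$, whose blankets are correct for all $U$ and $y$. Each blanket is computable in polynomial time by (1). The problem is therefore in $\Pi_2^p$, and Lemmas 10 and 11 give hardness.

For the last assertion, take a 3-CNF formula with $t$ clauses and let $m=2$, with both universal variables unused. Then $k\le n=O(t)$, and $a$ is a definite cause of $b$ exactly when the formula is satisfiable. The exponential time hypothesis excludes deciding this in time $2^{o(t)}$ (Impagliazzo, Paturi and Zane 2001). ∎

An edge of $N$ occurs in every member of $\mathcal M$ exactly when deleting it changes a blanket, which is an NP question. A polynomial-time passage from these answers to the definite causes would therefore give $\Pi_2^p=\mathrm{P}^{\mathrm{NP}}$. Likewise, a sound and complete rule system on $N$, with derivations of polynomial length checkable in polynomial time, would give $\Pi_2^p=\mathrm{NP}$.

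## 4 Statistical Processes and Their Oracles

The results apply to any process that satisfies Meek's two assumptions. For a time series, $x\in Bl_U(y)$ says that $x$ is a Granger cause of $y$ in the subprocess $U$. For a graphical event model, it says that the intensity of $y$, given the histories in $U$, depends on the history of $x$.

Granger tests and Didelez's (2008) δ-separation do not ask whether a process depends on its own past. For such an oracle, set $R=\emptyset$ in the definition of $\mathcal M$. The theorems and their proofs are unchanged.

Completeness here is relative to process independence statements, and parametric assumptions may identify further causes. The running time in Theorem 2 counts the work done after $N$ is known. Corollary 1 needs only the CA output.

## 5 Discussion

The question and framework are due to Meek (2014), who built on Didelez (2008) and on the inducing paths of Verma and Pearl (1990). Eichler (2007, 2010) developed mixed graphs for Granger causality with latent variables and used them to study true and spurious causes.

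The closest work is that of Mogensen, Malinsky and Hansen (2018) and Mogensen and Hansen (2020), who use the related notion of μ-separation. Invariance under projection, the greatest element, the addition of edges along inducing paths, and the testing of an edge by deleting it from the greatest element all come from that work. Lemmas 1–5 adapt these tools and standard walk arguments. Formula (1) is the analogue of the Markov blanket of Richardson (2003). Mogensen (2020) gives cheaper screening algorithms, and Mogensen and Kook (2026) learn the greatest element by integer programming. Our contribution is Theorems 1–3 and Corollary 1, which pass from the status of single edges to the status of causal relationships.

Mogensen (2023) proved that Markov equivalence of these graphs is coNP-complete. Our reduction borrows his device of parallel bidirected chains tied together by directed cycles. The second quantifier comes from the many ways in which an equivalent graph can split the single component $Z$.

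Several questions remain open.

- Can the base 4 in Theorem 2 be reduced?
- In the presence of feedback, which causes are determined by the CA output alone?
- How should definite causes be estimated when the independence tests make errors?
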